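# Preference-centric Bandits with Many Arms: Spread Mixtures and Four Regret Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a preference-centric bandit, the learner maximizes a distorted expectation of the mixture of the arms that it samples, and the optimal policy may have to mix many arms. The existing regret bounds grow with the number of arms $K$. This paper asks whether that dependence disappears when the optimal mixture is spread over a fraction $\eta$ of the arms. It does, and the resulting rate is governed by the curvature of the distortion function. For smooth Lipschitz distortions, the minimax regret after $T$ rounds is $(\eta T)^{-\gamma}$ up to logarithmic factors. The exponent $\gamma$ is $1/2$ for linear distortions, $2/5$ for other concave ones, $1/3$ for other convex ones, and $2/7$ for all the remaining ones, such as the $S$-shaped and inverted-$S$ distortions. The algorithms draw a random list of arms and charge each arm in proportion to its position. The lower bound with exponent $2/7$ embeds a low-density parity-check code in the reward distributions.

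## 1 Introduction

A bandit with more arms than rounds can be learned if good arms are plentiful. Suppose that arms are ranked by their means and that a fraction $\eta$ of them are optimal. Then about $1/\eta$ random arms are likely to contain an optimal one, and the per-round regret is of order $(\eta T)^{-1/2}$, whatever the number of arms. This argument relies on one good arm being enough. We study what replaces it when the objective requires arms to be combined.

**Preference Metric.** Tatlı, Mukherjee, Prashanth, Shanmugam, and Tajer [1, 2] evaluate a policy by a *preference metric* (PM) of the mixture of the arms that it samples. For a distortion function $h$ with $h(0)=0$ and a cumulative distribution function (CDF) $F$ on $[0,1]$, the PM is
$$
U_h(F)\triangleq\int_0^1 h\big(1-F(x)\big)\,dx .
$$
They show that a solitary arm is optimal when $h$ is convex, whereas a mixture can beat every arm when $h$ is strictly concave.

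**Spread Optimal Mixtures.** Call a mixture *$\eta$-spread* if no arm has weight above $1/(\eta K)$. Under the mean, an optimal mixture can be spread only if many arms are exactly tied. Under a general PM, no ties are needed.

**Example 1 (Gini deviation).** Let $h(u)=u(1-u)$ and consider Bernoulli arms, so that any mixture with mean $1/2$ is optimal. Suppose that at least $\eta K$ arms have means below $1/2$ and at least $\eta K$ have means above $1/2$. Then no solitary arm is optimal. However, some convex combination of the uniform mixtures on the two groups is optimal, and it is $\eta$-spread.

This leads to our question: *if some optimal mixture is $\eta$-spread, what regret is achievable uniformly in the number of arms?*

**Technical Challenges.** Two features have no counterpart under the mean.

- *Arms complement each other.* A random subset of the arms must contain enough different kinds of arms to imitate the optimal mixture. Rare arms can matter, so the subset must be large, and it cannot be explored uniformly.
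- *Exploration cannot be undone.* When $h$ is not concave, two distant mixtures can be nearly tied while their average is poor. Every sample spent on the eventual loser then has a fixed cost. The regret depends on how many arms must be examined before the winner can be identified.

### 1.1 Literature Review

**Bandits with Distributional Objectives.** The framework of [1, 2] follows work on risk criteria of the empirical reward distribution [3]. Concave objectives are treated by optimism in [4], by Frank–Wolfe methods in [5], and by mirror ascent with influence functions in [6]. We use optimism together with Jensen's inequality as in [4]. For the mean-variance criterion, the per-round minimax exponent is $1/3$ [7, 8], and the cost of exploring the losing option is already the mechanism there.

Our setting differs from these in two ways. *Scope:* these studies treat a fixed set of arms, whereas our bounds do not involve $K$. *Regret guarantees:* for Lipschitz PMs, the UCB bound in [1] is polynomial in $K$ and has exponent at most $1/4$. On instances with a spread optimum, all four of our exponents are larger, and all are optimal.

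**Bandits with Many Good Arms.** Subsampling is the standard tool for very large sets of arms [9–12]. With $\eta K$ optimal arms, the per-round regret is $\widetilde O((\eta T)^{-1/2})$ [11], and recent work determines its minimax order for every number of optimal arms [13, 14]. Comparators of bounded density also appear in smoothed regret [15]. All these objectives are linear in the sampling fractions. We show that their exponent $1/2$ fails for every nonlinear smooth distortion.

**Borrowed Techniques.** Shifting confidence bounds so that the regret against the $i$-th arm grows linearly in $i$ is due to Lattimore [16]. We use the variational formula for CVaR from [17], the change-of-measure argument of [18], and Gallager's codes [19]. Hiding a global property from local queries by sparse linear equations is an idea from property testing [20].

### 1.2 Contributions

*Minimax exponents.* Theorem 1 gives the minimax regret for smooth distortions, up to logarithms, in both $\eta$ and $T$. The exponents $1/2$ and $1/3$ are familiar from other problems. The main findings are the exponents $2/5$ and $2/7$. In particular, Gini deviation is polynomially harder to learn than CVaR, although both are concave and Lipschitz.

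*Algorithms.* We give an explore-then-commit (ETC) algorithm for every Lipschitz distortion and an upper-confidence-bound (UCB) algorithm for every concave Lipschitz one. Their regrets depend on how well $h$ can be approximated by a function with $k$ convex pieces.

*Lower bounds.* We give a way of encoding constraints on the mixing coefficients in the reward distributions. The concave part of $h$ forces the learner to use many kinds of arms. The convex part forces its choices among them to be consistent.

Section 2 presents the framework and the main theorem. Sections 3 and 4 present and analyze the algorithms, and Section 5 gives the lower bounds. The proofs are in the appendices.

## 2 PM-centric Bandit Framework with Many Arms

**Bandit Model.** An instance $\nu=(F_1,\dots,F_K)$ consists of unknown distributions on $[0,1]$. In round $t$, a possibly randomized policy $\pi$ selects an arm $A_t$ and observes an independent sample from $F_{A_t}$. The vector $\tau_T$ counts the pulls of each arm up to round $T$.

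**Mixture-centric Regret.** For $\alpha$ in the simplex $\Delta^{K-1}$, let $F_\alpha\triangleq\sum_a\alpha(a)F_a$ and $V(\alpha)\triangleq U_h(F_\alpha)$. As in [1], the regret is
$$
\mathfrak R^\pi_\nu(T)\triangleq\max_\alpha V(\alpha)-\mathbb E\big[V(\tau_T/T)\big].
$$
For $\eta\in(0,1]$, let $\mathcal I_{K,\eta}$ be the set of $K$-armed instances that have an $\eta$-spread optimal mixture. We study
$$
\mathfrak R^\star_h(\eta,T)\triangleq\sup_K\ \inf_\pi\ \sup_{\nu\in\mathcal I_{K,\eta}}\mathfrak R^\pi_\nu(T),
$$
where the policy may depend on $h$, $K$, $\eta$, and $T$.

**Technical Assumptions.** The function $h$ is Lipschitz, and we rescale it to be $1$-Lipschitz. Consequently,
$$
|U_h(F)-U_h(G)|\le\|F-G\|_{\rm W}=\int_0^1|F-G|\,dx\le 1. \tag{1}
$$

**Theorem 1 (Four exponents).** *Let $h\not\equiv0$ be of class $C^3$ on $(0,1)$, with $h'$ of bounded variation. Define*
$$
\gamma\triangleq\begin{cases}
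1/2 & \text{if } h''\equiv0,\\
2/5 & \text{if } h''\le0 \text{ and } h''\not\equiv0,\\
1/3 & \text{if } h''\ge0 \text{ and } h''\not\equiv0,\\
2/7 & \text{if } h'' \text{ takes both signs.}
\end{cases}
$$
*There are $c,C,\eta_0>0$, depending only on $h$, such that for all $\eta\le\eta_0$ and $T\ge1/\eta$,*
$$
c\,(\eta T)^{-\gamma}\ \le\ \mathfrak R^\star_h(\eta,T)\ \le\ C\,(\eta T)^{-\gamma}\log^2T .
$$
*The same bounds hold with $\gamma=1/2$ for every concave, piecewise linear $h\not\equiv0$.*

*Proof.* The upper bounds are derived in Section 4. The lower bounds follow from Theorem 4. ∎

## 3 PM-centric Algorithm Design

Both algorithms take an integer $k\ge1$ and a price $\lambda\in(0,1]$. Set
$$
n\triangleq\lceil4k/\lambda\rceil,\qquad \ell\triangleq\log(2nT).
$$

**Drawing a Priced List.** Draw arms $J_1,\dots,J_n$ independently and uniformly from $[K]$. Pulling *slot* $i$ means pulling arm $J_i$. Each slot keeps its own samples, even if an arm is listed twice. For $\beta\in\Delta^{n-1}$, define its value and its average rank by
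$$
\widetilde V(\beta)\triangleq U_h\Big(\sum_i\beta(i)F_{J_i}\Big),\qquad r(\beta)\triangleq\sum_i i\,\beta(i).
$$
Let $\widehat V$ be the counterpart of $\widetilde V$ computed from the current empirical CDFs, with an arbitrary CDF on $[0,1]$ for any slot not yet pulled. A slot with $s\ge1$ samples has confidence radius $\operatorname{rad}(s)\triangleq\min\{1,\sqrt{\ell/s}\}$, and $\operatorname{rad}(0)\triangleq1$.

### 3.1 Priced ETC for Mixtures

**Algorithm 1 (Priced-ETC).** Set $\varepsilon=(k/(\eta T))^{1/3}$ and $\lambda=\eta\varepsilon/k$.

1. Draw the list, and let $\varepsilon_i=\varepsilon+\lambda i/2$.
2. Pull each slot $i$ with $\varepsilon_i<1$ exactly $\lceil\ell/\varepsilon_i^2\rceil$ times, stopping if the horizon is reached.
3. Compute $\widehat\beta\in\arg\max_\beta\{\widehat V(\beta)-\frac\lambda2r(\beta)\}$.
4. In each remaining round, pull a slot drawn from $\widehat\beta$.

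### 3.2 Priced UCB for Mixtures

**Algorithm 2 (Priced-UCB).** Set $\lambda=\sqrt{\eta/(kT)}$ and draw the list. In round $t$, let $s_{i,t}$ be the number of earlier pulls of slot $i$, and do the following.

1. Compute
$$
\beta_t\in\arg\max_\beta\Big\{\widehat V(\beta)+\sum_i\beta(i)\operatorname{rad}(s_{i,t})-\lambda r(\beta)\Big\}.
$$
2. Pull a slot drawn from $\beta_t$.

**Discussion.** To see why prices help, take $h(u)=\min\{u,1-u\}$ and Bernoulli arms. Let a fraction $1/n$ of the arms have mean $1$, and give the others a common mean that makes the overall average $1/2$. With constant probability, a list of length $n$ misses the rare arms and loses order $1/n$. Balancing this loss against the usual learning cost $\sqrt{n/T}$ gives only $T^{-1/3}$. Prices allow a much longer list, because late slots are examined only coarsely.

## 4 Regret Analysis

**Properties of PMs.** The relevant measure of complexity is the following.

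**Definition 1.** Let $D_k(h)$ be the infimum of $\|h-g\|_\infty$ over the $1$-Lipschitz functions $g$ for which $[0,1]$ splits into at most $k$ intervals, on each of which $g$ is convex.

**Lemma 1.** *If $h'$ has total variation at most $B$, then $D_k(h)\le B/(4k^2)$.*

*Proof.* See Appendix A.

The next lemma shows that a random list contains a good mixture whose average rank is about $k/\eta$.

**Lemma 2 (Priced list).** *Let $V_\lambda\triangleq\max_\beta\{\widetilde V(\beta)-\lambda r(\beta)\}$. For every instance and every $\eta$-spread $\alpha$,*
$$
\mathbb E[V_\lambda]\ \ge\ V(\alpha)-2D_k(h)-\frac{3k\lambda\ell}{\eta}.
$$

*Proof.* See Appendix A.

**Proof sketch.** If $h$ has $k$ convex pieces, its PM is bounded below by a minimum of affine functionals indexed by $k-1$ thresholds, with equality at $F_\alpha$. For each functional, the shortfall of the best priced slot has an exponential tail of scale $\lambda/\eta$. A union bound and the minimax theorem then produce one mixture that is good for all of them.

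The next two theorems hold for $T\ge2$ and $1\le k\le\eta T$. In this range, both algorithms have $n\le4T^2$, and hence $\ell\le3\log(2T)$. The comparator $\alpha$ need not be optimal.

**Theorem 2 (Priced-ETC).** *For every instance and every $\eta$-spread $\alpha$,*
$$
V(\alpha)-\mathbb E[V(\tau_T/T)]\le2D_k(h)+11\,\ell\Big(\frac k{\eta T}\Big)^{1/3}.
$$

**Theorem 3 (Priced-UCB).** *If $h$ is concave, then for every instance and every $\eta$-spread $\alpha$,*
$$
V(\alpha)-\mathbb E[V(\tau_T/T)]\le2D_k(h)+10\,\ell^2\Big(\frac k{\eta T}\Big)^{1/2}.
$$

*Proofs.* See Appendix B.

**Choosing $k$.** The upper bounds in Theorem 1 follow from four choices.

- If $h$ is concave with $k$ linear pieces, then $D_k(h)=0$ and Theorem 3 gives exponent $1/2$. When $\eta T<k$, the claim follows from (1).
- For the other concave $h$, Lemma 1 and Theorem 3 with $k=\lfloor(\eta T)^{1/5}\rfloor$ give exponent $2/5$.
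- If $h$ is convex, then $D_1(h)=0$ and Theorem 2 gives exponent $1/3$.
- Otherwise, Lemma 1 and Theorem 2 with $k=\lfloor(\eta T)^{1/7}\rfloor$ give exponent $2/7$.

**Regret Bounds for Important Cases.** Theorem 1 gives the following optimal exponents.

| Preference metric | $h(u)$ | $\gamma$ |
|---|---|---|
| Mean value | $u$ | $1/2$ |
| CVaR | $\min\{u/(1-c),1\}$ | $1/2$ |
| Mean–median deviation | $\min\{u,1-u\}$ | $1/2$ |
| Gini deviation | $u(1-u)$ | $2/5$ |
| Dual power, $s\ge2$ | $1-(1-u)^s$ | $2/5$ |
| Quadratic, $s\in(0,1]$ | $(1+s)u-su^2$ | $2/5$ |
| Convex power, $s>1$ | $u^s$ | $1/3$ |
| Inverted-$S$ cubic | $2u-3u^2+2u^3$ | $2/7$ |
| Prelec, $s>1$ | $\exp(-(-\ln u)^s)$ | $2/7$ |

## 5 Regret Lower Bounds

The lower bounds use only the local behavior of $h$.

**Theorem 4 (Lower bounds).** *Let $h$ be of class $C^3$ on an open set $O\subseteq(0,1)$. In each case below, there are $c,\eta_0>0$ such that $\mathfrak R_h^\star(\eta,T)\ge c(\eta T)^{-\gamma}$ for all $\eta\le\eta_0$ and $T\ge1/\eta$.*

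*(a) $\gamma=1/2$, if $h'\ne0$ somewhere in $O$.*

*(b) $\gamma=2/5$, if $h''<0$ somewhere in $O$.*

*(c) $\gamma=1/3$, if $h''>0$ somewhere in $O$.*

*(d) $\gamma=2/7$, if $h''$ takes both signs in $O$.*

*In (a)–(c), one can take $\eta_0=1/2$.*

*Proof.* See Appendices C–E.

**Proof sketch.** For (b), the arms form $k$ blocks, and each block hides an arm that is better than the others by order $k^{-2}$. Concavity makes neglecting a constant fraction of the blocks cost order $k^{-2}$ as well. Finding the hidden arms takes order $k^5/\eta$ pulls, so we choose $k\asymp(\eta T)^{1/5}$.

For (d), the arms are also divided into two sides, and convexity penalizes mixing the sides. Each block hides one bit, and the better side is determined by the coset of a code that contains these bits. Any small constant fraction of the bits is independent of the coset. The learner therefore spends order $k^5/\eta$ pulls before it can tell the sides apart, which costs $k^5/(\eta T)$. Staying on the wrong side costs $k^{-2}$. The two costs are equal at $k\asymp(\eta T)^{1/7}$.

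## 6 Concluding Remarks

When an optimal mixture is spread, the number of arms is replaced in the regret by $k/\eta$, where $k$ is the number of convex pieces needed to approximate the distortion at the target accuracy. Strict concavity makes $k$ grow with the horizon. Strict convexity changes the learning cost from a square root to a cube root. For distortions with both features, the two effects compound.

The logarithmic factors remain open. So do the rates for non-Lipschitz distortions, such as the proportional hazard transform and the Prelec function with $s<1$. The proof of Theorem 4 applies to them, but our upper bounds do not. Finally, our guarantees are statistical: for non-concave $h$, Priced-ETC has to solve a non-concave maximization problem.

## Organization of the Appendix

Appendix A proves Lemmas 1 and 2, and Appendix B analyzes the algorithms. Appendix C develops the tools for the lower bounds. Appendix D proves parts (a)–(c) of Theorem 4, and Appendix E proves part (d). Throughout, $S_F\triangleq1-F$, and $\alpha(\mathcal S)$ is the total weight that $\alpha$ gives to a set $\mathcal S$ of arms.

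## A Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

We may assume $B>0$. The function $u\mapsto u+\operatorname{Var}(h';[0,u])/B$ is increasing and takes values in $[0,2]$. Cut $[0,1]$ where it crosses the multiples of $2/k$. This gives at most $k$ intervals.

Suppose that one of them has length $x$ and that $h'$ has oscillation $y$ on its interior. Then $x+y/B\le2/k$, so $xy\le B/k^2$. The piecewise linear interpolant of $h$ is $1$-Lipschitz, and its error on this interval is at most $xy/4$. ∎

### A.2 Proof of Lemma 2

**Affine functionals.** Let $g$ be as in Definition 1. By subdividing if necessary, assume that it has breakpoints $u_1<\dots<u_{k-1}$. The slope of $g$ drops by at most $2$ at each breakpoint, so
$$
g_0(u)\triangleq g(u)-2\sum_j\min\{u,u_j\}
$$
is convex, with slopes in $[1-2k,1]$. Let $g_0'$ be its right derivative (its left derivative at $1$), and let $S\triangleq S_{F_\alpha}$. For $q\in[0,1]^{k-1}$, define
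$$
Z_q(F)\triangleq\int_0^1\big[g_0(S)+g_0'(S)(S_F-S)\big]dx+2\sum_j\Big(u_jq_j+\int_{q_j}^1S_F\,dx\Big).
$$
This is affine in $F$, convex in $q$, and $2$-Lipschitz in each $q_j$. The coefficient of $S_F(x)$ is at most $2k-1$ in absolute value, so $|Z_q(F)-Z_q(G)|\le2k$ for all $F$ and $G$.

Since $S_F$ is nonincreasing, the minimum over $q_j$ of the $j$-th parenthesis is $\int_0^1\min\{S_F,u_j\}\,dx$. Together with the convexity of $g_0$, this gives
$$
\min_qZ_q(F)\le U_g(F),\qquad\text{with equality at }F=F_\alpha. \tag{2}
$$
By (2) and the minimax theorem,
$$
V_\lambda+\|h-g\|_\infty\ \ge\ \max_\beta\min_q\sum_i\beta(i)\big(Z_q(F_{J_i})-\lambda i\big)=\min_q\max_i\big(Z_q(F_{J_i})-\lambda i\big). \tag{3}
$$

**A single functional.** Fix $q$ and let $Y_a\triangleq Z_q(F_a)-Z_q(F_\alpha)$. Then $\sum_a\alpha(a)Y_a=0$ and $|Y_a|\le2k$. Define the shortfall
$$
G_q\triangleq-\max_i\{Y_{J_i}-\lambda(i-1)\}\le2k .
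$$
Because $\alpha$ is $\eta$-spread, $\mathbb P(J_i\in\mathcal S)\ge\eta\,\alpha(\mathcal S)$ for every set $\mathcal S$. Hence, for $0\le s\le2k$,
$$
\mathbb P(G_q>s)\le\exp\Big(-\eta\sum_{i=1}^n\alpha\{a:Y_a+s\ge\lambda(i-1)\}\Big).
$$
Since $Y_a+s\le4k\le\lambda n$, the sum is at least
$$
\frac1\lambda\int_0^{\lambda n}\alpha\{a:Y_a+s\ge y\}\,dy=\frac1\lambda\sum_a\alpha(a)(Y_a+s)_+\ge\frac s\lambda .
$$
Therefore $\mathbb P(G_q>s)\le e^{-\eta s/\lambda}$ for all $s\ge0$.

**All functionals.** Let $\mathcal Q$ be the grid of points whose coordinates lie in $\{(i-\frac12)/n:i\in[n]\}$. Integrating the union bound gives
$$
\mathbb E\Big[\max_{q\in\mathcal Q}G_q\Big]\le\frac\lambda\eta\big(1+(k-1)\log n\big).
$$
Rounding $q$ to the grid changes $Z_q$ by at most $k/n\le\lambda$. Moreover, $Z_q(F_\alpha)\ge U_g(F_\alpha)$ by (2). The right-hand side of (3) is therefore at least $U_g(F_\alpha)-2\lambda-\max_{\mathcal Q}G_q$.

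To finish, use $U_g(F_\alpha)\ge V(\alpha)-\|h-g\|_\infty$ and $3+(k-1)\log n\le3k\ell$, and take the infimum over $g$. ∎

## B Proofs of Theorems 2 and 3

The empirical CDF of $s$ independent samples is within $y$ of the true CDF in the supremum norm, except with probability $2e^{-2sy^2}$ [21]. Take a union bound over the slots and over $s\le T$, and apply (1). This gives an event $\mathcal G$ of probability at least $1-1/T$ on which, in every round and for every $\beta$,
$$
|\widehat V(\beta)-\widetilde V(\beta)|\le\sum_i\beta(i)\operatorname{rad}(s_{i,t}). \tag{4}
$$

Next, suppose that in each round $t>N$, the slot is drawn from a vector $\beta_t$ determined by the past. For each $x$, the variables $F_{A_t}(x)-\sum_i\beta_t(i)F_{J_i}(x)$ are martingale differences with variance at most $1/4$. Hence
$$
\mathbb E\Big\|\frac1T\sum_{t=N+1}^T\Big(F_{A_t}-\sum_i\beta_t(i)F_{J_i}\Big)\Big\|_{\rm W}\le\frac1{2\sqrt T}. \tag{5}
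$$

### B.1 Proof of Theorem 2

The length $N$ of the exploration phase satisfies
$$
N\le2\ell\int_0^\infty(\varepsilon+\lambda x/2)^{-2}dx=\frac{4\ell}{\lambda\varepsilon}=4\ell\varepsilon T.
$$
If $N\ge T$, the claimed bound exceeds $1$ and follows from (1). Otherwise, each slot $i$ has radius at most $\varepsilon_i$ after exploration.

On $\mathcal G$, inequality (4) then gives $|\widehat V-\widetilde V|\le\varepsilon+\frac\lambda2r$. It follows that
$$
\widetilde V(\widehat\beta)\ge\max_\beta\Big\{\widehat V(\beta)-\frac\lambda2r(\beta)\Big\}-\varepsilon\ge V_\lambda-2\varepsilon .
$$
Outside $\mathcal G$, we still have $\widetilde V(\widehat\beta)\ge V_\lambda-1$. By (1) and (5),
$$
\mathbb E[V(\tau_T/T)]\ge\mathbb E[V_\lambda]-2\varepsilon-\frac1T-\frac NT-\frac1{2\sqrt T}.
$$
Lemma 2, with $k\lambda/\eta=\varepsilon\ge T^{-1/3}$, completes the proof. ∎

### B.2 Proof of Theorem 3

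On $\mathcal G$, the maximum that defines $\beta_t$ is at least $V_\lambda$, by (4). A second use of (4) gives
$$
V_\lambda-\widetilde V(\beta_t)\le\sum_i\beta_t(i)\big(2\operatorname{rad}(s_{i,t})-\lambda i\big)_+ . \tag{6}
$$
Outside $\mathcal G$, the left-hand side is at most $1$. For every $y>0$,
$$
\sum_{s\ge0}\big(2\operatorname{rad}(s)-y\big)_+\le(2-y)_++\int_0^\infty\big(2\sqrt{\ell/s}-y\big)_+ds\le\frac{1+4\ell}{y}\le\frac{5\ell}y .
$$
Slot $i$ is pulled with probability $\beta_t(i)$, and each pull increases $s_{i,t}$ by one. The expected sum over $t$ of the right-hand side of (6) is therefore at most
$$
\sum_{i\le n}\frac{5\ell}{\lambda i}\le\frac{5\ell^2}\lambda.
$$
Since $h$ is concave, so is $\widetilde V$. Jensen's inequality, (1), and (5) with $N=0$ yield
$$
\mathbb E[V(\tau_T/T)]\ge\frac1T\sum_t\mathbb E[\widetilde V(\beta_t)]-\frac1{2\sqrt T}\ge\mathbb E[V_\lambda]-\frac{5\ell^2}{\lambda T}-\frac1T-\frac1{2\sqrt T}.
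$$
Lemma 2, with $k\lambda/\eta=1/(\lambda T)=\sqrt{k/(\eta T)}$, completes the proof. ∎

## C Tools for the Lower Bounds

### C.1 Realizing an Objective as a PM

We use three definitions.

- A *zone* is a nondegenerate closed interval $I\subset O$ with an affine bijection $\iota:[0,1]\to I$, which may be increasing or decreasing. Its *profile* is $f=h\circ\iota$.
- A *level* is a function $L$ from the arms to $[0,1]$, extended to mixtures by $L(\alpha)=\sum_a\alpha(a)L(a)$.
- A *chain* is a finite family of levels that is totally ordered pointwise.

Near any point where $h''\neq0$, we can find any finite number of disjoint zones on which neither $h'$ nor $h''$ vanishes. Their profiles have the same sign of curvature as $h$. Each can be made increasing or decreasing by the choice of $\iota$.

**Lemma 3 (Realization).** *Fix $B\ge1$ and disjoint zones with profiles $f_0,\dots,f_R$, where $f_0'>0$. Let each zone $r\ge1$ carry a chain $(L_{r,j})_j$ with weights $\omega_{r,j}>0$, where all the weights sum to at most $B$. Define*
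$$
\Phi(\alpha)\triangleq\sum_{r\ge1}\sum_j\omega_{r,j}f_r\big(L_{r,j}(\alpha)\big).
$$
*Let $\Lambda$ be an affine function on the simplex with $|\Lambda|\le B$. Assume that $f_0$ is concave or that $\Lambda\equiv0$.*

*There is $\kappa>0$, depending only on $f_0$ and $B$, with the following property. For every $\varepsilon\in(0,1/8]$, each arm can be given a good and a bad distribution on $[0,1]$, with $\mathrm{KL}(\text{bad}\,\|\,\text{good})\le8\varepsilon^2$, such that for every choice of the set $\mathcal B$ of bad arms,*
$$
V(\alpha)\le\tfrac12f_0(\tfrac12)+\kappa\big[\Phi(\alpha)-\Lambda(\alpha)-\varepsilon\,\alpha(\mathcal B)\big].
$$
*Equality holds whenever $\Lambda(\alpha)=\alpha(\mathcal B)=0$.*

*Proof.* Let $p=f_0'(1/2)$ if $f_0$ is concave, and $p=\min f_0'$ otherwise. Set $\kappa=\min\{p,1\}/(16B)$. Give zone $0$ the single level
$$
L_0(a)=\frac12-\frac{2\kappa}p\Lambda(a)-\varepsilon\,\mathbb 1\{a\in\mathcal B\}\in\Big[\frac14,\frac34\Big],
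$$
where $\Lambda(a)$ is the value of $\Lambda$ at the solitary arm $a$. Assign length $1/2$ to $L_0$ and length $\kappa\omega_{r,j}$ to $L_{r,j}$. The lengths sum to at most $1$.

The zones are disjoint, so the functions $\iota_0\circ L_0$ and $\iota_r\circ L_{r,j}$ are totally ordered pointwise, in an order that does not depend on $\mathcal B$. List them in decreasing order. Let $S_{F_a}$ take their values at $a$ on consecutive half-open intervals of the assigned lengths, starting from $0$, and let it vanish afterwards. This defines a distribution on $[0,1]$. Since $h(0)=0$,
$$
V(\alpha)=\tfrac12f_0(L_0(\alpha))+\kappa\Phi(\alpha).
$$
Under either assumption, $f_0(L_0(\alpha))\le f_0(\frac12)+p\,(L_0(\alpha)-\frac12)$. Since $p/2\ge\kappa$, the inequality and its equality case follow.

The good and bad distributions of an arm differ in two atoms, each by $|I_0|\varepsilon$, where $|I_0|$ is the length of zone $0$. Both atoms have mass at least $|I_0|/4$. Hence $\mathrm{KL}\le\chi^2\le8\varepsilon^2$. ∎

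We build $\Phi$ from the following two components. Their total weights and their affine terms are bounded by constants that depend only on $h$.

**Pin.** Take a zone with $f''\le-2\mu<0$ and a chain $L_1\le\dots\le L_k$, with all weights equal to $1/(\mu k)$. Write $e_j=L_j(\alpha)-j/k$. By Taylor's theorem, the contribution to $\Phi$ is at most
$$
\text{const}+\frac1{\mu k}\sum_jf'(j/k)\,e_j-\frac1k\sum_je_j^2, \tag{7}
$$
with equality when all the $e_j$ vanish. We always include the middle term in $\Lambda$.

**Switch.** Suppose that the arms are divided into sides $0$ and $1$, and let $w$ be the weight of side $1$. Take two zones with $f_1'',f_2''>0$, where $f_1$ is increasing and $f_2$ is decreasing. Let each carry the single level $w$. Choose the two weights so that $\psi=\omega_1f_1+\omega_2f_2$ satisfies $\psi(0)=\psi(1)$ and $\psi''\ge2$. The contribution to $\Phi$ is then
$$
\psi(w)\le\psi(0)-w(1-w), \tag{8}
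$$
with equality at $w\in\{0,1\}$.

### C.2 Information Gathered About Hidden Arms

Divide the arms into $k$ *blocks*, and divide each block into $M$ *cells*. Given $\theta\in[M]^k$, let an arm in block $j$ be good exactly when it lies in cell $\theta_j$. The distributions are those of Lemma 3. Fix a policy, and let $\overline{\mathbb P}$ be the joint law of $\theta$ and the first $N$ rounds when $\theta$ is uniform.

**Lemma 4.** *Under $\overline{\mathbb P}$, the posterior of $\theta$ is a product measure. Let $\rho_j$ be the total variation distance between the posterior of $\theta_j$ and the uniform distribution. Then*
$$
\frac1k\sum_j\overline{\mathbb E}[\rho_j]\le5\xi,\qquad\text{where }\ \xi\triangleq\Big(\frac{\varepsilon^2N}{kM}\Big)^{1/3}.
$$

*Proof.* Up to a factor that does not involve $\theta$, the likelihood is a product over blocks. Its $j$-th factor depends only on $\theta_j$ and on the observations from block $j$. This proves the first claim.

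Fix $j$ and let $n_0=\lfloor N/(k\xi)\rfloor$. Let $H$ be the history stopped at round $N$, or earlier as soon as block $j$ has received $n_0$ pulls. Let $P_x$ be the law of $H$ given $\theta_j=x$. Let $Q$ be its law when all the arms of block $j$ are bad and the other coordinates of $\theta$ remain uniform.

By convexity and the chain rule, $\mathrm{KL}(Q\|P_x)$ is at most $8\varepsilon^2$ times the $Q$-expected number of pulls of cell $x$ of block $j$ in $H$. Thus
$$
\frac1M\sum_x\mathrm{KL}(Q\|P_x)\le\frac{8\varepsilon^2n_0}M\le8\xi^2 .
$$
Pinsker's and Jensen's inequalities give $\frac1M\sum_x\mathrm{TV}(P_x,Q)\le2\xi$. With $\overline P=\frac1M\sum_xP_x$, the triangle inequality then gives $\frac1M\sum_x\mathrm{TV}(P_x,\overline P)\le4\xi$. By Bayes' rule, this last average is the expected distance from uniform of the posterior of $\theta_j$ given $H$.

Let $N_j$ count the pulls of block $j$ in the first $N$ rounds. When $N_j\le n_0$, the posterior of $\theta_j$ given $H$ equals its posterior at round $N$. Therefore $\overline{\mathbb E}[\rho_j]\le4\xi+\overline{\mathbb P}(N_j>n_0)$. Finally,
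$$
\sum_j\overline{\mathbb P}(N_j>n_0)\le\frac N{n_0+1}\le k\xi. \qquad∎
$$

## D Proof of Theorem 4(a)–(c)

### D.1 Parts (a) and (b)

Let $m=\lfloor1/\eta\rfloor\ge2$. Take $k$ blocks of $m$ arms, with one arm in each cell. Let $x_j$ be the weight of block $j$, and let $e_j=x_1+\dots+x_j-j/k$. Since $x_j-1/k=e_j-e_{j-1}$,
$$
\sum_j(x_j-1/k)^2\le4\sum_je_j^2. \tag{9}
$$
Apply Lemma 3 with the following choices.

- For (a), take $k=1$, $\Phi=\Lambda=0$, and $\varepsilon=\sqrt{m/T}/100$. Here $e_1=0$.
- For (b), take $k=\lceil(T/m)^{1/5}\rceil$ and $\varepsilon=k^{-2}/100$. Use a concave $f_0$ and a pin on the chain $(x_1+\dots+x_j)_j$.

In both cases, $\varepsilon\le k^{-2}/100$, and Lemma 4 with $N=T$ has $\xi\le1/20$.

Let $\alpha^\circ$ be uniform on the good arms. By Lemma 3, (7), and (9),
$$
V(\alpha^\circ)-V(\alpha)\ge\kappa\sum_j\Big[\frac{(x_j-1/k)^2}{4k}+\varepsilon\,\alpha(\mathcal B\cap\text{block }j)\Big]. \tag{10}
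$$
Thus $\alpha^\circ$ is optimal. Its nonzero weights equal $1/k=m/K$, so it is $\eta$-spread.

Now take $\alpha=\tau_T/T$, and select a most frequently pulled arm in each block, breaking ties by a fixed rule. If the selected arm of block $j$ is bad, then the bad arms of that block have weight at least $x_j/2$. By considering the cases $x_j\le1/(2k)$ and $x_j>1/(2k)$, we see that the $j$-th bracket in (10) is then at least $\varepsilon/(4k)$.

The selected arm is good with probability at most $1/m+\overline{\mathbb E}[\rho_j]$. The regret averaged over $\theta$ is therefore at least
$$
\frac{\kappa\varepsilon}4\Big(\frac12-5\xi\Big)\ge\frac{\kappa\varepsilon}{16}.
$$
Since $1\le T/m\le2\eta T$, this proves (a) and (b). ∎

### D.2 Part (c)

Let $m=\lfloor1/(2\eta)\rfloor$. Take one block of $2m$ arms, with one arm in each cell and $m$ arms on each side. Apply Lemma 3 with a switch, $\Lambda=0$, and $\varepsilon=(m/T)^{1/3}/100$.

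Let $\alpha^\circ$ be the solitary good arm, and let $w^\dagger$ be the weight of the side that does not contain it. By (8),
$$
V(\alpha^\circ)-V(\alpha)\ge\kappa\big[w^\dagger(1-w^\dagger)+\varepsilon w^\dagger\big]\ge\frac\kappa2\min\{w^\dagger,\varepsilon\}.
$$
Thus $\alpha^\circ$ is optimal. It is $\eta$-spread because $\eta K\le1$.

Let $N=\lceil\varepsilon T\rceil\le T$. Then $\xi^3\le(\varepsilon^3T+\varepsilon^2)/(2m)\le20^{-3}$. Select a side that receives at least half of the first $N$ pulls. By Lemma 4, it contains the good arm with probability at most $\frac12+5\xi\le\frac34$. When it does not, the final sampling fractions have $w^\dagger\ge N/(2T)\ge\varepsilon/2$. The regret averaged over $\theta$ is therefore at least $\kappa\varepsilon/16$. Since $m\ge1/(4\eta)$, this proves (c). ∎

## E Proof of Theorem 4(d)

All constants in this appendix, including those in $O(\cdot)$, depend only on $h$.

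### E.1 The Code

Gallager [19, Chapter 2] proved that regular parity-check codes with column weight $3$ and row weight $6$ can have linear minimum distance. We use the following form of this result. There is $\delta_0\in(0,1)$ such that, for every sufficiently large multiple $k$ of $6$, some matrix $A\in\mathbb F_2^{k\times k/2}$ has these properties:

- Each row has three ones, and each column has six ones.
- Any set of at most $\delta_0k$ rows is linearly independent.

We call the columns *variables*. The set $\{Az\}$ has at most $2^{k/2}$ elements, and a Hamming ball of radius $k/10$ has at most $2^{0.47k}$. We can therefore fix $s\in\mathbb F_2^k$ such that
$$
Az+s\ \text{ has more than }k/10\text{ ones, for every }z\in\mathbb F_2^{k/2}. \tag{11}
$$

### E.2 The Arms

An arm is a tuple $(j,\sigma,y,i)$. Here $j\in[k]$ is its block, $\sigma\in\{0,1\}$ is its side, $y$ assigns bits to the three variables of row $j$, and $i\in[m]$ is a copy index. Thus $K=16km$. The integers $k$ and $m$ are chosen below.

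The *label* of the arm is the sum modulo $2$ of $\sigma s_j$ and the three bits of $y$. Its cell is the pair (label, copy index). Hence $M=2m$, and we write $\theta_j=(b_j,i_j)$.

For $\sigma\in\{0,1\}$, define the prior $\mathbb P_\sigma$ as follows. Draw $z$ uniformly, set $b=Az+\sigma s$, and draw the $i_j$ independently and uniformly. Under this prior, side $1-\sigma$ is the *wrong side*, and $w^\dagger$ denotes its weight. The *planted mixture* $\alpha^\circ$ is uniform on the $k$ arms $(j,\sigma,z|_j,i_j)$, where $z|_j$ is the restriction of $z$ to the variables of row $j$. These arms are all good.

Define $x_j$ and $e_j$ as in Appendix D.1. For a variable $v$, let $p_v$ be one third of the weight of the arms that assign $0$ to $v$. Define $q_v$ in the same way for the bit $1$. With $\delta\triangleq2/k$, let
$$
t_v\triangleq\sum_{u\le v}(p_u+q_u),\qquad d_v\triangleq t_v-v\delta .
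$$
Then $t_0=0$, $t_{k/2}=1$, and $d_0=d_{k/2}=0$. Each variable occurs in six rows, so the planted mixture satisfies
$$
e_j=d_v=p_vq_v=w(1-w)=\alpha^\circ(\mathcal B)=0\qquad\text{for all } j\text{ and }v. \tag{12}
$$

### E.3 The Reward Distributions

We first construct a penalty for assigning both bits to a variable. Take two zones with $f_3'',f_4''>0$, and let $\mu_v=(t_{v-1}+t_v)/2$. Give the first zone the levels $\mu_v\pm p_v/2$, and give the second the levels $\mu_v\pm q_v/2$. For every arm these values lie in $[t_{v-1},t_v]$, so each family is a chain.

Let $\bar\mu_v=(v-\frac12)\delta$. In zone $r\in\{3,4\}$, give both levels of variable $v$ the weight $2/(kf_r''(\bar\mu_v))$. Write $\bar d_v=\mu_v-\bar\mu_v=(d_{v-1}+d_v)/2$. Taylor's theorem gives
$$
f_3\Big(\mu_v+\frac{p_v}2\Big)+f_3\Big(\mu_v-\frac{p_v}2\Big)=2f_3(\bar\mu_v)+2f_3'(\bar\mu_v)\bar d_v+f_3''(\bar\mu_v)\frac{p_v^2}4+O(\bar d_v^{\,2}+p_v^3),
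$$
and likewise for $f_4$ and $q_v$. Since $p_v+q_v=\delta+d_v-d_{v-1}$ and $|d_v|\le1$,
$$
\frac{p_v^2+q_v^2}2=\frac{\delta^2}2+\delta(d_v-d_{v-1})-p_vq_v+O(d_v^2+d_{v-1}^2),
$$
$$
p_v^3+q_v^3=O(\delta^3+d_v^2+d_{v-1}^2).
$$
The terms $\delta(d_v-d_{v-1})$ telescope to zero. The two zones therefore contribute to $\Phi$ the amount
$$
\text{const}+\frac1k\sum_v\lambda_v\bar d_v-\frac1k\sum_vp_vq_v+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C_1\Big(k^{-3}+\frac1k\sum_vd_v^2\Big), \tag{13}
$$
where $C_1\ge1$ and the coefficients $\lambda_v$ are bounded. We include $\frac1k\sum_v\lambda_v\bar d_v$ in $\Lambda$.

Complete $\Phi$ with three more components, on further disjoint zones:

- a pin on the chain $(t_v)_{v=1}^{k/2}$, with its weights multiplied by $C_1$, which absorbs the term $\frac{C_1}k\sum_vd_v^2$ in (13);
- a pin on the chain $(x_1+\dots+x_j)_j$;
- a switch between the two sides.

The total weight and $|\Lambda|$ are bounded independently of $k$ and $m$. Neither $\Phi$ nor $\Lambda$ depends on $\theta$. Moreover, $\Lambda$ is a linear combination of the $e_j$ and the $d_v$, so $\Lambda(\alpha^\circ)=0$.

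Apply Lemma 3 with a concave $f_0$ and $\varepsilon=k^{-2}$. By (7), (8), (12), and (13), every mixture $\alpha$ satisfies
$$
V(\alpha^\circ)-V(\alpha)\ge\kappa\big[\Gamma(\alpha)-2C_1k^{-3}\big], \tag{14}
$$
where
$$
\Gamma(\alpha)\triangleq\frac1k\sum_je_j^2+\frac1k\sum_vp_vq_v+w(1-w)+\frac{\alpha(\mathcal B)}{k^2}.
$$

### E.4 The Optimal Mixture Is Spread

By (14), an optimal mixture has $\Gamma\le2C_1k^{-3}$. Hence $|e_j|\le\sqrt{2C_1}/k$ for every $j$. Each block, and so each arm, then has weight at most $C_2/k=16C_2m/K$, where $C_2\triangleq1+2\sqrt{2C_1}$.

Set $\eta_0=1/(16C_2)$ and $m=\lfloor\eta_0/\eta\rfloor$. With this choice, every instance in the support of $\mathbb P_0$ or $\mathbb P_1$ belongs to $\mathcal I_{K,\eta}$.

### E.5 The Cost of the Wrong Side

We claim that every mixture satisfies
$$
\Gamma(\alpha)\ge\min\Big\{\frac{w^\dagger}2,\ \frac1{3600k^2}\Big\}. \tag{15}
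$$
If $w^\dagger\le1/2$, this follows from the term $w(1-w)$. Suppose that $w^\dagger>1/2$. Let $\widehat z_v=1$ if $q_v>p_v$, and let $\widehat z_v=0$ otherwise. We bound the weights of three sets of arms.

- The arms whose assignment disagrees with $\widehat z$ have weight at most $3\sum_v\min\{p_v,q_v\}$. By the Cauchy–Schwarz inequality, this is at most $3(k\sum_vp_vq_v)^{1/2}\le3k\sqrt\Gamma$.
- The arms on side $\sigma$ have weight $1-w^\dagger\le2\Gamma$.
- The bad arms have weight at most $k^2\Gamma$.

Let $\mathcal D$ be the set of coordinates in which $A\widehat z+(1-\sigma)s$ differs from $b$. The sum of these two vectors is $A(\widehat z+z)+s$, so $|\mathcal D|>k/10$ by (11). By (9), $\sum_j|x_j-1/k|\le2k\sqrt\Gamma$. The blocks in $\mathcal D$ therefore have total weight at least $\frac1{10}-2k\sqrt\Gamma$.

Consider an arm in one of these blocks. If it is on the wrong side and agrees with $\widehat z$, then its label differs from $b_j$, so it is bad. Hence the three sets above cover all these blocks, and
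$$
\frac1{10}\le5k\sqrt\Gamma+3k^2\Gamma .
$$
This forces $k\sqrt\Gamma\ge1/60$, which proves (15).

### E.6 The Two Sides Are Indistinguishable

Consider the first $N$ rounds. Under $\overline{\mathbb P}$, write the posterior probability of the value $b_j$ as $\frac12(1+\zeta_j(-1)^{b_j})$. Then $|\zeta_j|\le\min\{1,2\rho_j\}$.

Given $b$, the history has the same law under $\mathbb P_\sigma$ as under $\overline{\mathbb P}$. By Bayes' rule and the product form of the posterior, the likelihood ratio of the history is
$$
\frac{d\mathbb P_\sigma}{d\overline{\mathbb P}}=\mathbb E_z\prod_j\big(1+\zeta_j(-1)^{(Az+\sigma s)_j}\big),
$$
where $z$ is uniform and the $\zeta_j$ are held fixed.

Let $\mathcal R$ be a random set that contains each $j$ independently with probability $|\zeta_j|$. The product above equals
$$
\mathbb E_{\mathcal R}\prod_{j\in\mathcal R}\big(1+\operatorname{sgn}(\zeta_j)(-1)^{(Az+\sigma s)_j}\big).
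$$
The inner product is nonnegative. If $|\mathcal R|\le\delta_0k$, the bits $(Az)_j$ with $j\in\mathcal R$ are independent and uniform, so its average over $z$ is $1$. By Markov's inequality,
$$
\frac{d\mathbb P_\sigma}{d\overline{\mathbb P}}\ge\mathbb P(|\mathcal R|\le\delta_0k)\ge1-\frac{\sum_j|\zeta_j|}{\delta_0k}.
$$
Lemma 4 now gives, for the laws of the first $N$ rounds,
$$
\mathrm{TV}(\mathbb P_\sigma,\overline{\mathbb P})=\overline{\mathbb E}\Big[\Big(1-\frac{d\mathbb P_\sigma}{d\overline{\mathbb P}}\Big)_+\Big]\le\frac{10\,\xi}{\delta_0}. \tag{16}
$$

### E.7 Regret Bound

Let $c_0=(\delta_0/40)^3$. Choose a constant $k_1\ge16C_1/c_0$ large enough that the matrix $A$ exists for all multiples of $6$ from $k_1$ on. Let $k$ be the smallest multiple of $6$ with $k\ge\max\{k_1,(T/m)^{1/7}\}$, and let
$$
N=\min\{T,\lceil c_0mk^5\rceil\}.
$$
Since $N\le2c_0mk^5$, we have $\xi^3=N/(2mk^5)\le c_0$. The bound in (16) is therefore at most $1/4$. Since $T\le mk^7$, we also have $N/T\ge c_0k^{-2}$.

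Let $\mathcal E_\sigma$ be the event that side $1-\sigma$ receives at least half of the first $N$ pulls. At least one of $\mathcal E_0$ and $\mathcal E_1$ always occurs, so $\overline{\mathbb P}(\mathcal E_\sigma)\ge1/2$ for some $\sigma$. For this $\sigma$, inequality (16) gives $\mathbb P_\sigma(\mathcal E_\sigma)\ge1/4$.

On $\mathcal E_\sigma$, the final sampling fractions satisfy $w^\dagger\ge N/(2T)\ge c_0/(2k^2)$. By (14) and (15),
$$
\max_\alpha V(\alpha)-V(\tau_T/T)\ge\kappa\Big(\frac{c_0}{4k^2}-\frac{2C_1}{k^3}\Big)\ge\frac{\kappa c_0}{8k^2}.
$$
The left-hand side is always nonnegative. Hence some instance in the support of $\mathbb P_\sigma$ has regret at least $\kappa c_0/(32k^2)$, and this instance belongs to $\mathcal I_{K,\eta}$.

Finally, $m\ge\eta_0/(2\eta)$ and $\eta T\ge1$ imply $k=O((\eta T)^{1/7})$. Therefore $\mathfrak R^\star_h(\eta,T)\ge c\,(\eta T)^{-2/7}$. ∎
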